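# SMOOTHING NOISY DATA BY SPLINE FUNCTIONS: A SHORT PROOF OF WAHBA'S THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of Wahba's 1974 asymptotic formula for the best smoothing parameter of a spline of degree $2m-1$. The noise is white, and the loss is expected square error averaged over the data points. The true curve lies in $W_2^{(2m)}$ and has a nonzero $2m$th derivative. It has $m$ known boundary values, which are imposed on the spline, and it satisfies the $m$ complementary boundary conditions. The passage from the discrete problem to the continuous one rests on a single error bound for a Riemann sum, and no eigenvalue or eigenvector of the discrete problem is computed. The proof covers any design with one point in each of $n$ equal subintervals. It also gives the leading terms of the minimum error and of the expected residual.

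## 1. Introduction

Let $W_2^{(m)}$, $m\ge1$, be the usual Sobolev space on $[0,1]$. Given observations $y_i=g(t_i)+\epsilon_i$ of a curve $g$, put

$$J(f)=\int_0^1 (f^{(m)}(u))^2\,du,\qquad R(f)=\frac1n\sum_{i=1}^n (f(t_i)-y_i)^2 .$$

The errors have mean zero, are uncorrelated, and have common variance $\sigma^2>0$. About the design we assume only that

$$\frac{i-1}{n}\le t_i\le\frac in,\qquad i=1,\dots,n. \tag{1.1}$$

Wahba [15] takes the midpoints $t_i=(2i-1)/2n$.

Her boundary conditions alternate between the two ends. Let $z_j=0$ if $m-j$ is odd and $z_j=1$ if $m-j$ is even, and define

$$\mathcal B_m:\ f^{(j)}(z_j)=0\quad(0\le j<m),\qquad\qquad \mathcal B_m^*:\ f^{(j)}(z_j)=0\quad(m\le j<2m).$$

(The final "$=0$" is missing from the display of $\mathcal B_m^*$ in [15], but the proof there requires it.) For $\lambda>0$, the smoothing spline $g_{n,\lambda}$ minimizes $R(f)+\lambda J(f)$ among all $f\in W_2^{(m)}$ with $f-g\in\mathcal B_m$. The problem is to choose $\lambda$ so as to minimize $E\psi(\lambda)$, where

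$$\psi(\lambda)=\frac1n\sum_{i=1}^n\big(g_{n,\lambda}(t_i)-g(t_i)\big)^2 .$$

The solution in [15] diagonalizes a truncated Gram matrix and locates the zeros of a derivative by successive estimates. The two lemmas which justify the truncation are stated there without proof, with a reference to [14].

Related asymptotics have since been obtained in three ways. One is Fourier analysis on an equally spaced grid, as in the periodic version [16] of the report, in Craven and Wahba [3], and in Rice and Rosenblatt [10]. A second is to estimate the eigenvalues of the discrete problem, as in Utreras [13] and Speckman [12]. The third, which is closest to this note, is to approximate the discrete problem by a continuous one. Cox [2] and Lukas [7] develop it for general regularization problems in scales of norms. Li, Gan, Shi and Lin [5] obtain sharp constants in this way for random designs.

The tools used below are known. Comparing a sampling operator with its continuous counterpart through resolvents is standard in learning theory [1], [11]. Lemma 1 is an elementary form of the quadrature bounds in Eggermont and LaRiccia [4, Section 4]. Monotonicity in $\lambda$ is a familiar way to dispose of extreme values of the parameter; see, for example, [6].

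The simplification comes from one observation: *the optimal $\lambda$ is of larger order than $n^{-1/2}$, and in that range the crudest operator bound already gives the exact constants.* Both the bias and the variance can be replaced by their continuous versions with relative error $O(1/n\lambda^2)$, and all other values of $\lambda$ are excluded by monotonicity. So the proof needs no discrete Fourier transform or aliasing formula, no discrete eigenvalue estimates, no weighted norms, and no derivative of $E\psi$.

We prove the following. Assume (1.1), and let

$$g\in W_2^{(2m)}\cap\mathcal B_m^*,\qquad \theta=\|g^{(2m)}\|_2^2/\sigma^2>0, \tag{1.2}$$

where $\|\cdot\|_2$ is the $\mathcal L_2$ norm. Positivity of $\theta$ is implicit in [15], whose formula divides by it. Put

$$k_m=\frac1\pi\int_0^\infty\frac{dy}{(1+y^{2m})^2},\qquad a_m=\frac{k_m}{4m},\qquad q=\frac{2m}{4m+1}.$$

Then, for large $n$, $E\psi$ attains its minimum over $0<\lambda<\infty$, and every minimizer satisfies

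$$\lambda^*=\Big[\frac{a_m}{\theta n}\Big]^{q}(1+o(1)).$$

This is Theorem 1 below, and it contains the main theorem of [15]. Theorem 2 gives the minimum error. Theorem 3 gives the expected value of the residual $S^*=R(g_{n,\lambda^*})$, the quantity by which Reinsch [9] controls the smoothing. No result from the works cited is used in the proofs.

## 2. The Best Value of λ

Assume (1.1) and (1.2) throughout. There is a polynomial $p$ of degree less than $m$ with $g-p\in\mathcal B_m$, since the conditions determine its coefficients one at a time, starting with the highest. Subtracting $p$ from the curve, the data and the spline changes none of $R$, $J$, $\psi$, $\theta$ or $\mathcal B_m^*$. So we may suppose that $g\in\mathcal B_m$.

Let $\mathcal H=W_2^{(m)}\cap\mathcal B_m$, with inner product $\langle f,h\rangle=(f^{(m)},h^{(m)})$, where $(\cdot,\cdot)$ is the $\mathcal L_2$ inner product. The map $f\mapsto f^{(m)}$ is an isometry of $\mathcal H$ onto $\mathcal L_2$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and for the operator norm. For $f\in\mathcal H$, each of $f,\dots,f^{(m-1)}$ has a zero, so

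$$\sup|f|\le\|f'\|_2\le\|f\|. \tag{2.1}$$

Define $X:\mathcal H\to\mathbb R^n$ by $Xf=n^{-1/2}(f(t_i))_{i=1}^n$, and put

$$G=X^*X,\qquad A=G(G+\lambda I)^{-1},\qquad \bar\epsilon=n^{-1/2}(\epsilon_i)_{i=1}^n .$$

The spline minimizes $|Xf-Xg-\bar\epsilon|^2+\lambda\|f\|^2$, so $g_{n,\lambda}=(G+\lambda I)^{-1}X^*(Xg+\bar\epsilon)$. Hence

$$X(g_{n,\lambda}-g)=-\lambda X(G+\lambda I)^{-1}g+P\bar\epsilon,\qquad P=X(G+\lambda I)^{-1}X^*. \tag{2.2}$$

We have $\operatorname{tr}P=\operatorname{tr}A$ and $\operatorname{tr}P^2=\operatorname{tr}A^2$. Taking the expected squared length in (2.2) gives $E\psi=B+V$, where the bias and variance terms are

$$B(\lambda)=\lambda\langle (A-A^2)g,g\rangle,\qquad V(\lambda)=\frac{\sigma^2}{n}\operatorname{tr}A^2 .$$

On an eigenvector of the finite rank operator $G$ with eigenvalue $\mu\ge0$, the operators $\lambda(A-A^2)$ and $A^2$ act as $\mu\lambda^2/(\mu+\lambda)^2$ and $\mu^2/(\mu+\lambda)^2$. Thus $B$ and $V$ are continuous and nonnegative, *$B$ is nondecreasing, and $V$ is nonincreasing*.

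The continuous counterparts of $G$ and $A$ are defined by

$$\langle\Lambda f,h\rangle=(f,h),\qquad A_0=\Lambda(\Lambda+\lambda I)^{-1}.$$

To diagonalize them, let $\omega_\nu=(\nu-\frac12)\pi$ and $\lambda_\nu=\omega_\nu^{-2m}$ for $\nu\ge1$. Recall that $\{\sqrt2\sin\omega_\nu t\}$ and $\{\sqrt2\cos\omega_\nu t\}$ are orthonormal bases of $\mathcal L_2[0,1]$. Let $\{\phi_\nu\}$ be the first if $m$ is odd and the second if $m$ is even, and put $e_\nu=\lambda_\nu^{1/2}\phi_\nu$.

Then $e_\nu\in\mathcal B_m$ and $e_\nu^{(m)}=\pm\sqrt2\cos\omega_\nu t$. So $\{e_\nu\}$ is an orthonormal basis of $\mathcal H$, and $\Lambda e_\nu=\lambda_\nu e_\nu$. Since $\sum\lambda_\nu\le\sum\omega_\nu^{-2}=\frac12$ and $\langle Ge_\nu,e_\nu\rangle=|Xe_\nu|^2\le2\lambda_\nu$, we have

$$\operatorname{tr}\Lambda\le\tfrac12,\qquad \operatorname{tr}G\le1,\qquad\text{and hence}\qquad \operatorname{tr}A_0\le\frac1{2\lambda},\qquad\operatorname{tr}A\le\frac1\lambda. \tag{2.3}$$

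**Lemma 1.** $\|G-\Lambda\|\le 2/n$.

**Proof.** Let $f\in\mathcal H$ and $C_i=[(i-1)/n,\,i/n]$. For $t\in C_i$ we have $|f(t_i)^2-f(t)^2|\le2\int_{C_i}|ff'|$. Integrating over $C_i$, summing over $i$ and using (2.1),

$$|\langle(G-\Lambda)f,f\rangle|=\Big|\frac1n\sum_{i=1}^n f(t_i)^2-\int_0^1f^2\Big|\le\frac2n\int_0^1|ff'|\le\frac2n\|f\|^2 .$$

Since $G-\Lambda$ is self-adjoint, the lemma follows. ∎

**Lemma 2.** *For every $n$ and every $\lambda>0$,*

$$\big|B(\lambda)-\lambda\langle(A_0-A_0^2)g,g\rangle\big|\le\frac{4J(g)}n,\qquad \big|\operatorname{tr}A^2-\operatorname{tr}A_0^2\big|\le\frac3{n\lambda^2}.$$

**Proof.** Put $D=A-A_0$. The resolvent identity and Lemma 1 give

$$D=\lambda(G+\lambda I)^{-1}(G-\Lambda)(\Lambda+\lambda I)^{-1},\qquad \|D\|\le\frac2{n\lambda}. \tag{2.4}$$

Both $A$ and $A_0$ lie between $0$ and $I$, so the operator

$$(A-A^2)-(A_0-A_0^2)=(I-A)D-DA_0$$

has norm at most $2\|D\|$. This is the first bound. For the second, use $|\operatorname{tr}MN|\le\|M\|\operatorname{tr}N$, valid for $N\ge0$, together with (2.3):

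$$|\operatorname{tr}A^2-\operatorname{tr}A_0^2|=|\operatorname{tr}D(A+A_0)|\le\frac2{n\lambda}\cdot\frac3{2\lambda}.\qquad ∎$$

**Lemma 3.** *If $\lambda\to0$ and $n\lambda^2\to\infty$, then*

$$B(\lambda)=\lambda^2\|g^{(2m)}\|_2^2\,(1+o(1)),\qquad V(\lambda)=\frac{k_m\sigma^2}{n\lambda^{1/2m}}\,(1+o(1)).$$

**Proof.** Integrating by parts $m$ times gives $\langle g,e_\nu\rangle=(-1)^m(g^{(2m)},e_\nu)$. Indeed, in each boundary term $g^{(m+j)}e_\nu^{(m-1-j)}$ the two orders have opposite parity, so one factor vanishes at $0$ and the other at $1$. By monotone convergence and Parseval's identity,

$$\frac{\lambda\langle(A_0-A_0^2)g,g\rangle}{\lambda^2}=\sum_{\nu=1}^\infty\frac{(g^{(2m)},\phi_\nu)^2}{(1+\lambda/\lambda_\nu)^2}\longrightarrow\|g^{(2m)}\|_2^2 .$$

Next, for $s=1,2$, the function $x\mapsto(1+\lambda(\pi x)^{2m})^{-s}$ decreases from $1$ to $0$ on $[0,\infty)$. Its sum over the points $\nu-\frac12$ therefore differs from its integral by at most $1$:

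$$\operatorname{tr}A_0^s=\frac1{\pi\lambda^{1/2m}}\int_0^\infty\frac{dy}{(1+y^{2m})^s}+O(1). \tag{2.5}$$

Take $s=2$ and apply Lemma 2, whose two errors are $o(\lambda^2)$ and $o(1)$ respectively. ∎

**Theorem 1.** *Assume (1.1) and (1.2). For all large $n$, $E\psi(\lambda)$ attains its minimum over $0<\lambda<\infty$, and any minimizer $\lambda^*$ satisfies*

$$\lambda^*=\Big[\frac{a_m}{\theta}\Big]^q\frac1{n^q}\,(1+o(1)),\qquad n\to\infty.$$

**Proof.** Put $\lambda'=(a_m/\theta n)^q$ and $r_n=(\lambda')^2\|g^{(2m)}\|_2^2$. Then $k_m\sigma^2/n(\lambda')^{1/2m}=4m\,r_n$. Since $q<\frac12$, we have $n(\lambda')^2\to\infty$. So Lemma 3 gives

$$\frac{B(x\lambda')}{r_n}\to x^2,\qquad \frac{V(x\lambda')}{r_n}\to 4m\,x^{-1/2m}, \tag{2.6}$$

uniformly for $x$ in compact subsets of $(0,\infty)$. The sum $F(x)=x^2+4mx^{-1/2m}$ has the unique minimum $F(1)=4m+1$.

Fix $K$ so large that $K^2$ and $4mK^{1/2m}$ both exceed $4m+1$. By (2.6), for large $n$ both $B(K\lambda')$ and $V(\lambda'/K)$ exceed $E\psi(\lambda')$. Since $B$ is nondecreasing and $V$ is nonincreasing, $E\psi(\lambda)>E\psi(\lambda')$ for every $\lambda$ outside $[\lambda'/K,K\lambda']$.

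The continuous function $E\psi$ therefore attains its minimum, and any minimizer has the form $\lambda^*=x_n\lambda'$ with $1/K\le x_n\le K$. Now $E\psi(\lambda^*)\le E\psi(\lambda')$ and (2.6) give $F(x_n)\le F(1)+o(1)$. Hence $x_n\to1$. ∎

Lemma 3 covers a smaller range than the lemmas of [15], which are stated for $n\lambda\to\infty$. Nothing is lost in Theorem 1, where the minimum is taken over all $\lambda>0$.

By (2.6), $E\psi(\lambda^*)=(4m+1)r_n(1+o(1))$. Written out, this is

**Theorem 2.** *Assume (1.1) and (1.2). Then*

$$E\psi(\lambda^*)=b_m\,\sigma^2\,\frac{\theta^{1/(4m+1)}}{n^{4m/(4m+1)}}\,(1+o(1)),\qquad b_m=(4m+1)\,a_m^{4m/(4m+1)} .$$

This corrects Theorem 2 as printed in [15], which has $(4m+1)^2$ in $b_m$ and the exponent $2m/(4m+1)$ on $n$. The upper bound announced in the introduction of [15] has the right exponent and follows from Theorem 2 above.

It remains to treat the residual. We have $R(g_{n,\lambda})=|X(g_{n,\lambda}-g)-\bar\epsilon|^2$, so (2.2) gives the identity of Mallows [8],

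$$E\,R(g_{n,\lambda})=\sigma^2+E\psi(\lambda)-\frac{2\sigma^2}n\operatorname{tr}A. \tag{2.7}$$

**Lemma 4.** *If $\lambda\to0$ and $n\lambda^2\to\infty$, then*

$$\operatorname{tr}A=\frac{k_m+\ell_m/2}{\lambda^{1/2m}}+O(1),\qquad\text{where}\quad \ell_m=\frac2\pi\int_0^\infty\frac{y^{2m}\,dy}{(1+y^{2m})^2}.$$

**Proof.** By (2.5) with $s=1$, the formula holds for $\operatorname{tr}A_0$. So it suffices to show that $\operatorname{tr}D\to0$. From $\lambda A=G-GA$ and $\lambda A_0=\Lambda-\Lambda A_0$ we get

$$\lambda D=(G-\Lambda)-(G-\Lambda)A-\Lambda D .$$

By Lemma 1, (2.3) and (2.4), the last two terms have traces $O(1/n\lambda)$. The $\nu$th diagonal entry of $G-\Lambda$ in the basis $\{e_\nu\}$ is at most $2/n$ in absolute value, by Lemma 1. It is also at most $\lambda_\nu\le\nu^{-2}$ in absolute value, because $0\le\langle Ge_\nu,e_\nu\rangle\le2\lambda_\nu$. Splitting the sum at $\nu=\sqrt n$ gives $\operatorname{tr}(G-\Lambda)=O(n^{-1/2})$. Therefore

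$$\operatorname{tr}D=O\big((n\lambda^2)^{-1/2}+(n\lambda^2)^{-1}\big)\to0.\qquad ∎$$

At $\lambda=\lambda^*$, Lemma 4 and Theorem 1 show that $(2\sigma^2/n)\operatorname{tr}A=4m(2+\ell_m/k_m)\,r_n(1+o(1))$. Inserting this and Theorem 2 in (2.7), we obtain

**Theorem 3.** *Assume (1.1) and (1.2). Then $S^*=R(g_{n,\lambda^*})$ satisfies*

$$E\,S^*=\sigma^2\Big[1-c_m\frac{\theta^{1/(4m+1)}}{n^{4m/(4m+1)}}\,(1+o(1))\Big],$$

*where*

$$c_m=a_m^{4m/(4m+1)}\big[4m(1+\ell_m/k_m)-1\big]>0 .$$

*In particular, $E\,S^*<\sigma^2$ for all large $n$.*

The constant $c_m$ is that of [15]. There the result is an inequality with the factor $1+o(1)$ outside the bracket, and it follows from the equality above.
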